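# Certainty Equivalent Pricing and Control with Indeterminate Equilibria: Power-Law Escape and Exact Regret Exponents

Claude

*Autonomous unpublished manuscript*

We consider maximum likelihood certainty equivalent control in repeated decision problems with continuous actions, finitely many outcomes, analytic primitives and nonsingular Fisher information. Such problems can have indeterminate equilibria: wrong parameter values whose optimal action generates exactly the data they predict. We determine how fast the controller's own estimation errors release it from them. The answer is an exponent $\alpha$, computed from a Riccati equation and from the local volume of near-equilibria.

Suppose that the equilibria are interior and suboptimal, and that none fits the data generated at another. Then the estimate comes near an equilibrium after time $T$ with probability at most $T^{-\alpha+o(1)}$. The regret is at most $T^{1-\alpha+o(1)}$ if $\alpha\le1$, and logarithmic if $\alpha>1$. If there are finitely many equilibria and none is a critical point of the true reward, then $\alpha>0$, even if the equilibria are attracting. The exponent is exact under three further conditions: the truth is the only rival of each equilibrium, the two disagree to first order, and the policy starts with a sufficiently long fixed identifying experiment. Every regret exponent in $(0,1)$ occurs in pricing with linear demand.

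*Key words:* dynamic pricing; certainty equivalence; endogenous learning; incomplete learning; large deviations

## 1. Introduction

### 1.1. Introduction and Motivation

The simplest way to price under an unknown demand curve is to estimate the curve and act as if the estimate were correct. Whether this certainty equivalent rule can be trusted decides whether a firm has to run price experiments.

Den Boer and Zwart (2015) give a favorable answer for a seller of perishable inventory. Her optimal prices vary with stock and time. This variation identifies a two-parameter demand function, and the regret is $O(\log^2T)$. They call the phenomenon *endogenous learning*. They relate its failure in other models to *indeterminate equilibria*, which are wrong estimates that are confirmed by the data they cause. They also point out that the effect of such equilibria on regret in general control problems is not understood.

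Dispersed prices do not by themselves exclude indeterminate equilibria. Take a seller with one unit and two periods per season, who is unsure whether demand is linear or exponential. Her two prices identify the parameters within either family. Yet if demand is linear, some exponential curve meets the true line at exactly the two prices that this curve recommends. It seems that a seller who adopts this curve may keep it forever.

She does not. Her estimate fluctuates by about $t^{-1/2}$ in season $t$, and so do her prices. The evidence against the wrong curve therefore grows like $\log t$, which is enough to end the mistake. On this scale, however, the large deviations that prolong the mistake have only polynomially small probability. They determine the regret, and this paper computes them.

### 1.2. Contributions

We work with a general analytic model whose Fisher information is nonsingular at the available actions. This is a local form of endogenous learning. We attach an explicit exponent to each indeterminate equilibrium and let $\alpha$ be the smallest one.

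Theorem 1 assumes that the equilibria are interior and suboptimal, and that none fits the data generated at another. It bounds the tail of the last visit to an equilibrium by $T^{-\alpha+o(1)}$ and derives the corresponding regret bound. In particular, if there are finitely many equilibria and none is a critical point of the true reward, the policy learns the optimal action almost surely, in the time-average sense.

Theorem 2 proves the matching lower bound. It applies to equilibria whose only rival is the true parameter and which disagree with it to first order, after a sufficiently long fixed identifying experiment. Under both sets of conditions the regret is
$$T^{1-\alpha+o(1)}\quad\text{if }\alpha\le1,\qquad\qquad(\kappa+o(1))\log T\quad\text{if }\alpha>1,$$
where $\kappa$ is the constant given by an efficient estimator.

In this class of problems, the principle that certainty equivalence works when it generates enough dispersion thus has two thresholds. Learning is guaranteed once $\alpha>0$, and the regret ceases to grow polynomially at $\alpha=1$. Between them lies a continuum of polynomial rates. For the seller described above, the regret exponent tends to $15/16$ as the demand level becomes small.

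### 1.3. Literature

Mandl (1974) establishes certainty equivalent control under an identifiability condition. Borkar and Varaiya (1979) drop this condition for finite parameter sets and show that the estimate can settle on a wrong, self-confirming value. Kumar and Becker (1982) repair the rule by biasing the likelihood. Incomplete learning in regression and pricing is studied by Lai and Robbins (1982), Harrison et al. (2012) and Keskin and Zeevi (2018).

The closest general characterization is by Slivkins et al. (2025). For finite structured bandits, they show that a self-identifiability condition separates success of the greedy policy from linear regret. Our results show that this dichotomy fails when the action varies smoothly with a continuous estimate. To our knowledge, the escape exponent and the resulting rates are new.

A different literature asks what the best policy can achieve. Graves and Lai (1997) and Dong and Ma (2022) treat finitely many decisions, and Broder and Rusmevichientong (2012) treat pricing. Lai (1986), Ziemann and Sandberg (2022) and Liu (2026b) treat linear systems. The constant $\kappa$ is of the Cramér–Rao type found by Lai (1986).

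Several of our ingredients are classical. That estimation errors produce logarithmic dispersion, enough to identify a slope, goes back to Lai and Robbins (1979, 1981); see Liu (2026a) for self-tuning regulators. Our tilting argument follows Chernoff (1952), and its scalar diffusion analogue is related to Florens-Landais and Pham (1999). Cho and Kasa (2015) study escapes from self-confirming equilibria by large deviations, under constant-gain learning. Our volume exponent is the real log canonical threshold used in statistics by Watanabe (2009).

### 1.4. Organization

Section 2 describes the model. Section 3 defines the exponent and states the results. Section 4 computes the exponent in pricing problems, and Section 5 discusses the scope of the results. The proofs follow the references.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathrm{Id}$ for the identity matrix. A matrix is *stable* if all its eigenvalues have negative real part.

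## 2. Model Primitives

### 2.1. Model Formulation

In round $t$ a decision maker selects an action $a_t$ from a compact set $\mathcal A\subset\mathbb R^m$. She observes an outcome $y_t$ in a finite set and earns $R(y_t,a_t)$. In pricing with finite inventory, a round is a season, an action is a price table, and an outcome is the season's sales record.

Given the past and $a_t$, the outcome has law $p_\theta(\cdot\mid a_t)$. The unknown $\theta$ is an interior point of $\Theta$, a finite union of disjoint compact boxes in $\mathbb R^d$ with nonempty interiors. Different boxes may represent different demand families.

For $u\in\Theta$, write $p_u(a)$ for the vector of outcome probabilities and $r_u(a)=\sum_yR(y,a)p_u(y\mid a)$ for the expected reward. Let $a(u)$ maximize $r_u$. The following two assumptions are in force throughout.

**(A1)** The functions $p_u(y\mid a)$, $R(y,a)$ and $a(u)$ are real analytic on neighborhoods of their domains, and $p_u(y\mid a)>0$.

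**(A2)** For all $u\in\Theta$ and $a\in\mathcal A$, the Fisher information $I(u,a)$ of one outcome is positive definite.

We write $I(u)=I(u,a(u))$. Actions that the policy never uses can be removed from $\mathcal A$ before checking (A2).

### 2.2. Policy and Regret Measure

Let $\ell_t(u)=\sum_{i\le t}\log p_u(y_i\mid a_i)$.

> **Certainty equivalent policy**
>
> *Initialization:* In rounds $1,\dots,n$, cycle through a fixed finite list of actions.
>
> *Estimation:* For $t\ge n$, let $\hat\theta_t$ be the lexicographically smallest maximizer of $\ell_t$ on $\Theta$.
>
> *Action:* Use $a_{t+1}=a(\hat\theta_t)$.

The number $n\ge1$ does not depend on the horizon. The initial list is *identifying* if any two distinct parameters have different outcome laws at some action on it. With $\Delta(a)=r_\theta(a(\theta))-r_\theta(a)$, define
$$\mathrm{Regret}(T)=E\sum_{t=1}^T\Delta(a_t),\qquad \kappa=\tfrac12\operatorname{tr}\Big(I(\theta)^{-1}\,\nabla_u^2\Delta(a(u))\big|_{u=\theta}\Big).$$

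### 2.3. Indeterminate Equilibria

Put
$$h(u,a)=|p_u(a)-p_\theta(a)|^2,\qquad K(u)=h(u,a(u)).$$
The set of *indeterminate equilibria* is $\mathcal E=\{x\ne\theta:K(x)=0\}$. It is compact, because (A2) makes $\theta$ an isolated zero of $K$. The upper bound uses two conditions on this set.

**(E1)** Every $x\in\mathcal E$ is interior to $\Theta$ and has $\Delta(a(x))>0$.

**(E2)** $h(x,a(x'))>0$ for all distinct $x,x'\in\mathcal E$.

We call $x\in\mathcal E$ *simple* if $x$ and $\theta$ are the only zeros of $h(\cdot,a(x))$. If all equilibria are simple, then (E2) holds. All equilibria are simple when $\Theta$ consists of two families, each of which is identified at every action.

## 3. Main Result: a Power Law for Escape

### 3.1. The Escape Exponent

For interior $x$, define
$$\sigma(y)=I(x)^{-1/2}\,\nabla_u\log p_u(y\mid a(x))\big|_{u=x},\qquad g(y)=I(x)^{-1/2}\,\nabla_u\log\frac{p_\theta(y\mid a(u))}{p_x(y\mid a(u))}\bigg|_{u=x}.$$
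The vector $\sigma$ is the normalized score. The vector $g$ describes the evidence between $\theta$ and $x$ that appears when an estimation error moves the action. With expectations under $p_x(a(x))$, set
$$M=E[\sigma g^\top],\qquad G=E[gg^\top],\qquad A_s=sM-\tfrac12\mathrm{Id}.$$
For $0\le s<1$, the Riccati equation
$$\mathcal R_s(Q):=s(1-s)G+QA_s+A_s^\top Q-Q^2=0\tag{1}$$
has a unique positive semidefinite solution $Q_s$ (Lemma EC.2). Let
$$\psi_x(s)=\tfrac12\operatorname{tr}Q_s,\qquad \chi(x)=\sup_{0<s<1}\psi_x(s).$$

We also use a standard consequence of resolution of singularities (see Watanabe 2009, Chapter 7). If a nonnegative analytic function $K$ vanishes at $x$, there is a number $\lambda(x)\ge0$ such that, for every sufficiently small ball $B$ centered at $x$,
$$\operatorname{Vol}\{u\in B:K(u)\le\varepsilon\}=\varepsilon^{\lambda(x)+o(1)}\qquad(\varepsilon\downarrow0).\tag{2}$$
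This number is positive unless $K$ vanishes identically near $x$. The *escape exponent* is
$$\boxed{\ \alpha(x)=\chi(x)+\lambda(x)-\frac d2\ },\qquad \alpha=\min_{x\in\mathcal E}\alpha(x).\tag{3}$$
Under (E1) the minimum is attained, since $\chi$ and $\lambda$ are lower semicontinuous. We set $\alpha=\infty$ if $\mathcal E$ is empty.

Informally, the estimate survives until time $T$ in a given near-equilibrium cell of diameter $T^{-1/2}$ with probability $T^{-\chi}$. There are about $T^{d/2-\lambda}$ such cells.

**Proposition 1.** *Let $x\in\mathcal E$ be interior.*

1. *$\alpha(x)\ge0$, and $\alpha(x)=\chi(x)$ if $1$ is not an eigenvalue of $M$.*
2. *If $x$ is isolated in $\mathcal E$ and $G\ne0$, then $\alpha(x)>0$.*
3. *If $x$ is not a critical point of $u\mapsto r_\theta(a(u))$, then $G\neq0$.*

### 3.2. Upper Bound on the Regret

For a neighborhood $U$ of $\mathcal E$, define the last visit
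$$\tau=\sup\{t\ge n:\hat\theta_t\in U\},\qquad\sup\emptyset=0.$$

**Theorem 1.** *Assume (A1), (A2), (E1) and (E2), and let the initialization be arbitrary.*

1. *For every sufficiently small $U$, $P(\tau\ge T)\le T^{-\alpha+o(1)}$.*
2. *If $\alpha>0$, then almost surely only $O(\log T)$ of the first $T$ estimates lie outside any given neighborhood of $\theta$. Hence $T^{-1}\sum_{t\le T}\Delta(a_t)\to0$ almost surely.*
3. *If $\alpha\le1$, then $\mathrm{Regret}(T)\le T^{1-\alpha+o(1)}$. If $\alpha>1$, then $\mathrm{Regret}(T)=(\kappa+o(1))\log T$.*

The proof first shows that a late visit to $U$ forces almost the whole history to be close to one near-equilibrium. Along such histories, equation (1) provides an exponential martingale that couples the likelihood ratio to the estimation error.

**Remark 1.** By Proposition 1, part 2 applies whenever $\mathcal E$ is finite and contains no critical point of $u\mapsto r_\theta(a(u))$. The equilibria need not be unstable: the estimate can leave by a jump, when the likelihood near $\theta$ overtakes its own. If the action is locally constant in the estimate, as is typical with finitely many actions, then $G=0$ and this mechanism is absent.

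### 3.3. Lower Bound on the Regret

**Theorem 2.** *Assume (A1), (A2) and an identifying initial list. Let $x_0\in\mathcal E$ be interior and simple, with $\Delta(a(x_0))>0$ and $G\ne0$. There is an $n_0$ such that, for every fixed $n\ge n_0$ and every neighborhood $U$ of $\mathcal E$,*
$$P(\tau\ge T)\ge T^{-\alpha(x_0)-o(1)},\qquad\mathrm{Regret}(T)\ge T^{1-\alpha(x_0)-o(1)}.$$

The proof uses the same martingale to construct a law under which the wrong estimate keeps the lead in every round. Applying the theorem to a minimizer in (3) gives the exact result.

**Theorem 3.** *Assume (A1), (A2) and (E1), and suppose that every equilibrium is simple and has $G\ne0$. If the initial list is identifying and $n$ is sufficiently large, then $P(\tau\ge T)=T^{-\alpha+o(1)}$ for every sufficiently small $U$, and*
$$\mathrm{Regret}(T)=\begin{cases}T^{1-\alpha+o(1)}&\text{if }\alpha\le1,\\(\kappa+o(1))\log T&\text{if }\alpha>1.\end{cases}$$

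**Remark 2.** The exponent does not depend on $n$. Under these conditions, lengthening a fixed initial experiment does not improve it.

## 4. Illustrations

In the examples with equilibria, the initialization is as in Theorem 3.

### 4.1. One Price and One Parameter

Let a sale occur with probability $D_u(p)$ at price $p$, and let $d=1$. At an equilibrium $x$ we have $g=M\sigma$ and $G=M^2$, where
$$M=\frac{(\partial_pD_\theta-\partial_pD_x)\,a'(x)}{\partial_xD_x}\bigg|_{p=a(x)}.$$
Solving (1) gives the concave function
$$\psi_x(s)=\tfrac12\Big(sM-\tfrac12+\sqrt{\tfrac14-sM(1-M)}\Big).$$
For $M\le2/3$ its maximum on $[0,1]$ is at $s=(2-M)/(4-4M)$. Otherwise it is at $s=1$. Therefore
$$\alpha(x)=\begin{cases}\dfrac{M^2}{8(1-M)}&\text{if }M\le2/3,\\[2mm]M-\tfrac12&\text{if }M>2/3,\ M\ne1.\end{cases}\tag{4}$$
If $M=1$ and $D_\theta(a(u))-D_u(a(u))$ has a zero of order $k$ at $x$, then $\chi(x)=1/2$ and $\alpha(x)=\lambda(x)=1/(2k)$.

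### 4.2. Linear Demand with Two Candidate Slopes

Suppose that demand is either $u-p$ or $u-p/\gamma$, where $\gamma>1$ is known and the intercept $u$ is unknown. Let true demand be $1-p$. The only equilibrium belongs to the second family. It has intercept $2/(1+\gamma)$ and price $\gamma/(1+\gamma)$, whereas the optimal price is $1/2$.

Take short parameter intervals around $1$ and $2/(1+\gamma)$, and a price interval slightly larger than $[1/2,\gamma/(1+\gamma)]$. Theorem 3 then applies with $M=(1-\gamma)/2$, so
$$\alpha=\frac{(\gamma-1)^2}{16(\gamma+1)}.$$
The seller learns the optimal price for every $\gamma>1$. For $\gamma=2$ her regret is $T^{47/48+o(1)}$. As $\gamma$ increases, the regret exponent takes every value in $(0,1)$. For $\gamma>9+4\sqrt6$ the regret is logarithmic, although the equilibrium is still present.

### 4.3. Finite Inventory

Consider first the model of den Boer and Zwart (2015) with an analytic link function, fewer units than periods, and estimation between seasons. Every optimal table uses two different prices with positive probability, and these identify both parameters. Thus $\mathcal E$ is empty, and Theorem 1 gives regret $(\kappa+o(1))\log T$.

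Now take one unit and two periods, and let demand be either linear or exponential. Let true demand be $b_0-b_1p$, with $0<b_0\le1/2$ and $b_1>0$. For the curve $e^{\beta_0-\beta_1p}$, put $q=e^{\beta_0-1}$. Its optimal prices are $p_2=1/\beta_1$ in the last period and $p_1=(1+q)p_2$ in the first, with sale probabilities $q$ and $qe^{-q}$. Both points lie on the true line exactly when
$$q+1-e^{-q}=b_0,\qquad p_2=(1-e^{-q})/b_1.$$
These equations have a unique solution. It has $q<1/e$, so the exponential curve stays below one. It is suboptimal, because $p_2\ne b_0/(2b_1)$. It has $G\neq0$, because the two curves cross with different slopes.

Take small parameter boxes around the two curves. Restrict $\mathcal A$ to their optimal tables, among which an identifying list exists because a line and an exponential curve meet at most twice. Theorem 3 applies, and $\alpha>0$ by Proposition 1.

To compute $\alpha$ as $b_0\downarrow0$, use as coordinates the changes $(e_1,e_2)$ in the fitted log sale probabilities at the equilibrium prices. The Fisher information is $q(\mathrm{Id}+O(q))$. To first order in $e$, each price moves by
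$$-p_2(e_2-e_1)/q+O(p_2|e|).$$
The log ratio of true to fitted demand has slope $(-q/2+O(q^2))/p_2$ at $p_1$ and $(q/2+O(q^2))/p_2$ at $p_2$. There are three outcomes and two parameters, so $G=M^\top M$. Moreover,
$$M\to\tfrac12\begin{pmatrix}-1&1\\1&-1\end{pmatrix}.$$
The limit is symmetric with eigenvalues $0$ and $-1$. For it, $A_s$ is stable on all of $[0,1]$, so $Q_s$ converges uniformly in $s$. Formula (4) with $M=-1$ gives $\alpha\to1/16$. The regret exponent thus tends to $15/16$.

## 5. Scope and Extensions

Assumption (A2) excludes problems in which one action cannot identify the parameter even locally. Pricing with ample inventory and a continuously unknown slope and intercept is such a problem, and our results say nothing about it.

If an equilibrium has several rivals, Theorem 1 still applies under (E1) and (E2), but we do not claim that it is sharp. Each rival is a further obstacle to remaining at the equilibrium and may raise the exponent. Boundary equilibria would require a constrained version of the local analysis. At $\alpha=0$ and $\alpha=1$ we determine only the exponent; in particular, we do not decide whether escape is certain when $\alpha=0$.

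## References

Borkar, V., P. Varaiya. 1979. Adaptive control of Markov chains, I: Finite parameter set. *IEEE Transactions on Automatic Control* **24** 953–957.

Broder, J., P. Rusmevichientong. 2012. Dynamic pricing under a general parametric choice model. *Operations Research* **60** 965–980.

Chernoff, H. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* **23** 493–507.

Cho, I.-K., K. Kasa. 2015. Learning and model validation. *Review of Economic Studies* **82** 45–82.

den Boer, A. V., B. Zwart. 2015. Dynamic pricing and learning with finite inventories. *Operations Research* **63** 965–978.

Dong, K., T. Ma. 2022. Asymptotic instance-optimal algorithms for interactive decision making. arXiv:2206.02326.

Florens-Landais, D., H. Pham. 1999. Large deviations in estimation of an Ornstein–Uhlenbeck model. *Journal of Applied Probability* **36** 60–77.

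Graves, T. L., T. L. Lai. 1997. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization* **35** 715–743.

Harrison, J. M., N. B. Keskin, A. Zeevi. 2012. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science* **58** 570–586.

Keskin, N. B., A. Zeevi. 2018. On incomplete learning and certainty-equivalence control. *Operations Research* **66** 1136–1167.

Kučera, V. 1973. A review of the matrix Riccati equation. *Kybernetika* **9** 42–61.

Kumar, P. R., A. Becker. 1982. A new family of optimal adaptive controllers for Markov chains. *IEEE Transactions on Automatic Control* **27** 137–146.

Lai, T. L. 1986. Asymptotically efficient adaptive control in stochastic regression models. *Advances in Applied Mathematics* **7** 23–45.

Lai, T. L., H. Robbins. 1979. Adaptive design and stochastic approximation. *Annals of Statistics* **7** 1196–1221.

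Lai, T. L., H. Robbins. 1981. Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **56** 329–360.

Lai, T. L., H. Robbins. 1982. Iterated least squares in multiperiod control. *Advances in Applied Mathematics* **3** 50–73.

Liu, Z. 2026a. Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831.

Liu, Z. 2026b. Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063.

Mandl, P. 1974. Estimation and control in Markov chains. *Advances in Applied Probability* **6** 40–60.

Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* **22** 1679–1706.

Slivkins, A., Y. Xu, S. Zuo. 2025. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.

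Watanabe, S. 2009. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Ziemann, I., H. Sandberg. 2022. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680.

# Proofs

Section EC.1 proves the main results, using the three lemmas of Section EC.2. We first fix notation.

Let $P_x$ be the law of the history when $x$ is true, let $\mathcal F_t$ be the history through round $t$, and put $\omega_t=(\log t)^{1/4}$. The positive constants $c,C$ may change from line to line. They do not depend on $t$ or $T$, and they are uniform for $x$ in compact subsets of the interior of $\Theta$. We often use Ville's inequality: a nonnegative supermartingale starting at one ever exceeds $b$ with probability at most $1/b$.

Let $\|\cdot\|$ be a Hilbert–Sobolev norm on $\Theta$ that dominates the $C^2$ norm. Define the random function
$$N_t^x(u)=\sum_{i\le t}\Big[\log p_u(y_i\mid a_i)-\sum_yp_x(y\mid a_i)\log p_u(y\mid a_i)\Big].$$
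Under $P_x$, it is a martingale with bounded increments in this norm. Suppressing the dependence on $x$, put
$$\Lambda_t=\ell_t(\theta)-\ell_t(x),\qquad z_t=(tI(x))^{-1/2}\nabla\ell_t(x),\qquad J_t=\sum_{i\le t}|a_i-a(x)|.$$
Then $e^{\Lambda_t}$ is the density of $P_\theta$ with respect to $P_x$ on $\mathcal F_t$. Also $|z_t|\le C\|N_t^x\|/\sqrt t$, and
$$\|N_t^x-N_t^\theta\|\le C\sum_{i\le t}h(x,a_i)^{1/2}\le C\big(J_t+tK(x)^{1/2}\big).\tag{EC.1}$$

For $0<\delta\le1/2$, call time $t$ *$\delta$-regular* for $x$ if $a_{t+1}=a(u)$ for a stationary point $u$ of $\ell_t$, and
$$K(x)\le t^{-1-\delta},\qquad t|u-x|+\|N_t^x\|+J_t\le t^{1/2+\delta/8}.$$
Given $s\in(0,1)$, an end time $t_1$, and a bounded positive semidefinite solution $Q(v)$, $v\geq0$, of $\dot Q=\mathcal R_s(Q)$, define
$$W_t=s\Lambda_t-\tfrac12z_t^\top Q(\log(t_1/t))\,z_t,\qquad L_t=\log E_x\big[e^{W_{t+1}-W_t}\mid\mathcal F_t\big].\tag{EC.2}$$

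## EC.1. Proofs of Main Theorems

### Proof of Proposition 1

The derivative of $p_\theta(y\mid a(u))-p_u(y\mid a(u))$ at $u=x$, in direction $I(x)^{-1/2}w$, is $p_x(y\mid a(x))(g-\sigma)(y)^\top w$. In these coordinates, the kernel of $\nabla^2K(x)$ is therefore
$$\mathcal N=\{w:g(y)^\top w=\sigma(y)^\top w\text{ for all }y\}.$$
Every $w\in\mathcal N$ satisfies $Mw=w$. Let $k=\dim\mathcal N$.

By the analytic splitting lemma, $K=|v|^2+K_0(w)$ in suitable local coordinates $(v,w)\in\mathbb R^{d-k}\times\mathbb R^k$, with $K_0\ge0$ analytic. Hence $\lambda(x)\ge(d-k)/2$. Equality holds if $k=0$. If $k\ge1$ and $x$ is isolated, then $K_0\not\equiv0$, and (2) applied to $K_0$ makes the inequality strict.

Let $s>1/2$. On $\mathcal N$ the matrix $A_s$ acts as multiplication by $s-1/2>0$. Since $A_s-Q_s$ is stable, $Q_s$ is injective on $\mathcal N$. Equation (1) gives
$$w^\top Q_s^2w\ge(2s-1)\,w^\top Q_sw\qquad(w\in\mathcal N).$$
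Thus the Rayleigh quotient of $Q_s$ is at least $2s-1$ on the $k$-dimensional space $Q_s^{1/2}\mathcal N$. Letting $s\uparrow1$ yields $\chi(x)\ge k/2$. Also, if $G\ne0$, then $Q_s\ne0$ for $0<s<1$, so $\chi(x)>0$. Parts 1 and 2 follow.

If $G=0$, the functions $u\mapsto r_\theta(a(u))$ and $u\mapsto r_x(a(u))$ have the same gradient at $x$. The second is maximal at $x$, so both gradients vanish. This proves part 3. ∎

### Proof of Theorem 1

**Step 1: Separation.** Every $x\in\mathcal E$ has $h(x,a(\theta))>0$. Otherwise
$$r_x(a(\theta))=r_\theta(a(\theta))>r_\theta(a(x))=r_x(a(x)),$$
which contradicts the optimality of $a(x)$.

Let $\rho$ be as in Lemma EC.1. By (E2) and compactness, we can choose a compact neighborhood $U$ of $\mathcal E$ and a closed ball $V$ around $\theta$, of radius less than $\rho$, such that
$$h(u,a(v))\ge c\qquad\text{if }u\in U,\ v\in U\cup V,\ |u-v|\ge\rho.\tag{EC.3}$$
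We take $U$ and $V$ disjoint and interior to $\Theta$. If $\mathcal E$ is empty, take $U$ empty and omit Steps 3–5.

**Step 2: A good event.** Fix $b\ge2$, with $b>\alpha$ if $\alpha$ is finite. Since $\ell_t(\hat\theta_t)\ge\ell_t(\theta)$, Lemma EC.1(iii) and (iv) give an event $\mathcal G_T$ of probability $1-O(T^{-b})$ on which
$$\sum_{i\le t}h(\hat\theta_t,a_i)\le C\log T,\qquad\|N_t^\theta\|\le\sqrt t\log T\qquad(n\le t\le2T).\tag{EC.4}$$

Outside $U\cup V$, the function $K$ is bounded away from zero. Divide this region into finitely many cells, so small that $h(u,a(v))\ge c$ whenever $u$ and $v$ share a cell. Apply (EC.4) at the last visit to each cell. It follows that, on $\mathcal G_T$, only $O(\log T)$ estimates up to time $2T$ lie outside $U\cup V$.

**Step 3: A late visit determines the history.** Suppose that $\mathcal G_T$ holds and $u=\hat\theta_t\in U$ for some $t\in[T,2T]$. Call $i\in[n,t)$ *near* if $|\hat\theta_i-u|<\rho$. By Step 2, (EC.3) and (EC.4), all but $O(\log T)$ indices are near.

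For near $i$, Lemma EC.1(i) and (EC.4) give
$$ci|\hat\theta_i-u|^2\le2\sum_{j\le i}\big(h(\hat\theta_i,a_j)+h(u,a_j)\big)\le C\log T.$$
Moreover $K(u)\le2h(u,a_{i+1})+C|\hat\theta_i-u|^2$. Averaging over near $i\ge t/2$ shows that $K(u)\le C(\log T)/T$.

Let $x$ be any point with $|x-u|\le T^{-1/2}$. Then $K(x)\le C(\log T)/T$. Since $u$ is an interior maximizer of $\ell_t$,
$$\Lambda_t\le\ell_t(u)-\ell_t(x)\le Ct|u-x|^2\le C_1.$$
Fix a small $\delta>0$, and put $t_0=\lceil T^\delta\rceil$ and $t_1=\lfloor T^{1-\delta}\rfloor$. The bounds above and (EC.1) give $J_i+\|N_i^x\|\le C\sqrt i\log T$ for $t_0\le i<t_1$. For large $T$, the following event $\mathcal H_x\in\mathcal F_{t_1}$ therefore holds: all but $C\log T$ times in $[t_0,t_1)$ are $\delta$-regular for $x$, and $|z_i|\le C\log T$ throughout this interval.

Let $\nu_x$ be the first time $t\ge T$ with $\Lambda_t\le C_1$. We have shown that a visit to $U$ in $[T,2T]$, on $\mathcal G_T$, implies $\mathcal H_x\cap\{\nu_x\le2T\}$ for a set of $x$ of volume at least $cT^{-d/2}$. All these $x$ are within $T^{-1/2}$ of $U$ and have $K(x)\le C(\log T)/T$.

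**Step 4: One location.** Fix $x_0\in\mathcal E$ and $\eta>0$. In (EC.2), use the solution with $Q(0)=0$. By Lemma EC.2, there are $s\in(0,1)$, $v_0<\infty$ and a ball around $x_0$ such that, for $x$ in this ball,
$$\tfrac12\operatorname{tr}Q(v)\ge\chi(x_0)-\eta\qquad(v\ge v_0).$$
The process $e^{s\Lambda_t}$ is a $P_x$-supermartingale, and $W_{t_1}=s\Lambda_{t_1}$. A change of measure and optional stopping give
$$P_\theta(\mathcal H_x,\nu_x\le2T)=E_x\big[e^{\Lambda_{\nu_x}};\mathcal H_x,\nu_x\le2T\big]\le e^{C_1}E_x\big[e^{W_{t_1}};\mathcal H_x\big].$$

At regular times, $L_t$ is given by Lemma EC.3. At any other time,
$$L_t\le C(1+|z_t|^2)/\sqrt t,$$
because this bounds the increment of the quadratic term in $W_t$. On $\mathcal H_x$, the irregular times thus contribute at most $o(1)$ to the error. Consequently, on $\mathcal H_x$,
$$\sum_{t=t_0}^{t_1-1}L_t\le-(\chi(x_0)-\eta)(1-2\delta)\log T+C.$$
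The variable $\exp(W_{t_1}-W_{t_0}-\sum_tL_t)$ has conditional mean one given $\mathcal F_{t_0}$. Also $E_xe^{W_{t_0}}\le E_xe^{s\Lambda_{t_0}}\le1$. Hence
$$P_\theta(\mathcal H_x,\nu_x\le2T)\le CT^{-(\chi(x_0)-\eta)(1-2\delta)}.\tag{EC.5}$$

**Step 5: All locations.** Cover $\mathcal E$ by finitely many open balls as in Step 4, small enough for (2), with centers $x_j$. For large $T$ they contain all the points $x$ of Step 3. Integrating (EC.5) over $x$ gives
$$P\big(\hat\theta_t\in U\text{ for some }t\in[T,2T]\big)\le O(T^{-b})+\sum_jT^{d/2-\lambda(x_j)-(\chi(x_j)-\eta)(1-2\delta)+o(1)}.$$
The function $\chi$ is bounded, and $\eta$ and $\delta$ are arbitrary. So this probability is at most $T^{-\alpha+o(1)}$. Summing over dyadic intervals proves part 1 for $\alpha>0$. For $\alpha=0$, part 1 is trivial.

**Step 6: Learning and regret.** If $\alpha>0$, then $\tau<\infty$ almost surely. By Borel–Cantelli, $\mathcal G_T$ holds for all large $T$. Step 2, with $V$ arbitrarily small, now gives part 2.

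If $\hat\theta_t\in V$, Lemma EC.1(ii) gives
$$\Delta(a(\hat\theta_t))\le C|\hat\theta_t-\theta|^2\le C\|N_t^\theta\|^2/t^2.$$
The right side has mean $O(1/t)$. Together with Step 2,
$$\mathrm{Regret}(T)\le C\,E\min(\tau,T)+O(\log T).$$
This proves part 3 for $\alpha\le1$.

**Step 7: The constant for $\alpha>1$.** Now $E\tau<\infty$. Let $Z_T$ count the times $t\in[n,T]$ with $\hat\theta_t\notin V$. We claim that $EZ_T=o(\log T)$.

Almost surely, $Z_t=O(\log t)$ and $\|N_t^\theta\|=O(\sqrt t\,\omega_t)$. Therefore
$$\sum_{i\le t}|a_i-a(\theta)|=O(\sqrt t\,\omega_t).$$
By (EC.4), $h(\hat\theta_t,a(\theta))\to0$. The zeros of $h(\cdot,a(\theta))$ are finite in number, by Lemma EC.1(i).

Let $v\ne\theta$ be such a zero. Step 1 gives $K(v)>0$, and the first inequality of (EC.1) gives $\|N_t^v\|=O(\sqrt t\,\omega_t)$. Whenever $\hat\theta_t$ is in a small neighborhood of $v$, Lemma EC.1(ii) and (iii) imply
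$$0\le\ell_t(\hat\theta_t)-\ell_t(\theta)\le O(\omega_t^2)-c\sum_{i\le t}h(v,a_i).$$
Each earlier visit to this neighborhood adds at least $K(v)/2$ to the sum. Thus $Z_T=O(\sqrt{\log T})$ almost surely. Since $Z_T\le\tau+C\log T$ on $\mathcal G_T$, dominated convergence proves the claim.

Let $\tilde\theta_t$ be the estimator restricted to $V$. We have $t^{-1}\sum_{i\le t}I(\theta,a_i)\to I(\theta)$. The martingale central limit theorem and a Taylor expansion of the score give
$$\sqrt t(\tilde\theta_t-\theta)\Rightarrow N(0,I(\theta)^{-1}).$$
All moments are bounded, by Lemma EC.1(ii) and (iv). Hence $tE\Delta(a(\tilde\theta_t))\to\kappa$.

The two estimators agree when $\hat\theta_t\in V$. So the regret differs from $\sum_{t<T}E\Delta(a(\tilde\theta_t))$ by $O(1+EZ_T)=o(\log T)$. ∎

### Proof of Theorem 2

Choose a closed ball $B$ around $x_0$, interior to $\Theta$ and of diameter less than $\rho$. Take it so small that $\Delta(a(x))\ge c_0$ and $\psi_x(1/2)\ge c_0$ on $B$, for some $c_0>0$.

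We analyze the policy that maximizes the likelihood over $B$ only, and write $u_t$ for its estimate. Let $\mathcal T$ be the event that, at each time $t\in[n,T]$, every parameter outside $B$ has smaller likelihood than $u_t$. On $\mathcal T$, the restricted and unrestricted policies coincide. It therefore suffices to bound $P_\theta(\mathcal T)$ for the restricted policy.

**Step 1: Choice of tilt.** Fix small $\eta,\delta>0$. The function $\psi_{x_0}$ is bounded and smooth on $[0,1)$, vanishes at zero, and is positive at $1/2$. Hence $\psi_{x_0}(s)+\eta\log(1-s)$ has a maximizer $s\in(0,1)$, at which $(1-s)\psi_{x_0}'(s)=\eta$.

By continuity, there are $e>0$ with $s\pm e\in(0,1)$, and a ball $B'$ around $x_0$ with at most half the radius of $B$, such that for $x\in B'$,
$$\psi_x(s+e)\ge\psi_x(s),\qquad\psi_x(s)+(1-s)\frac{\psi_x(s)-\psi_x(s-e)}e\le\chi(x_0)+2\eta.\tag{EC.6}$$

Fix $x\in B'$ with $K(x)\le T^{-1-\delta}$, and put $t_0=\lceil T^\delta\rceil$. For $s'\in(0,1)$, use the constant solution $Q_{s'}$ in (EC.2) and define the $P_x$-martingale
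$$X_t(s')=\prod_{\substack{t_0\le i<t\\ i\ \delta\text{-regular}}}e^{W_{i+1}-W_i-L_i}.$$
Let $\tilde P$ have density $X_T(s)$ with respect to $P_x$. The two laws agree up to time $t_0$.

We will impose seven events, each of $\tilde P$-probability at least $0.95$. The requirements on $n$ arise in Step 2 only, and they do not depend on $\eta$ or $\delta$. After fixing $n$, we take $T$ large.

The first event is that the $\tilde P$-martingale part of $N_t^x$ has norm at most $\sqrt t\,\omega_t$ for all $t\in[n,T]$. Lemma EC.1(iv) gives the required probability when $n$ is large.

We will also use the following observation. Suppose that $t\le T$ is large and
$$\|N_t^x\|+J_t\le C\sqrt t\,\omega_t.\tag{EC.7}$$
For $|u-\theta|\le\rho$, Lemma EC.1(ii) and (EC.1) give $\ell_t(u)-\ell_t(x)\le\Lambda_t+C\omega_t^2$. For all other $u\notin B$, simplicity of $x_0$ gives $|p_u(a(x))-p_x(a(x))|\ge c$, provided $B'$ is small enough. For these $u$, Lemma EC.1(ii) yields $\ell_t(u)-\ell_t(x)\le-ct$. Thus
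$$\sup_{u\notin B}\ell_t(u)-\ell_t(x)\le\max\{\Lambda_t+C\omega_t^2,\,-ct\}.\tag{EC.8}$$

**Step 2: Building a lead.** The initial list is identifying, so $\sum_{i\le n}|p_u(a_i)-p_x(a_i)|^2\ge cn$ for all $u\notin B$ and large $n$. Lemma EC.1(iii), with horizon $n^2$, supplies the second event:
$$\sup_{u\notin B}\ell_t(u)-\ell_t(x)\le-cn\qquad(n\le t\le n^2).$$
In particular, $\Lambda_{n^2}\le-cn$.

For $n\le t\le t_0$, the first event and Lemma EC.1(ii) give $|u_t-x|\le C\omega_t/\sqrt t$. Hence (EC.7) holds on $[n^2,t_0]$. If $n$ is large, all these times are $\tfrac12$-regular.

Form the analogue of $X_t(1/2)$ that runs from $n^2$ to $t_0$ over the $\tfrac12$-regular times. The third event is that it stays below $20$. By Lemma EC.3, for large $n$,
$$\Lambda_t\le\Lambda_{n^2}-2c_0\log(t/n^2)+C\omega_t^2\le-c_0\log t\qquad(n^2\le t\le t_0).\tag{EC.9}$$
By (EC.8), the lead is maintained through time $t_0$.

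We also need a lower bound on $\Lambda_{t_0}$. Since $E_x|u_i-x|^2\le C/i$,
$$E_x[-\Lambda_{t_0}]\le C\sum_{i\le t_0}E_xh(x,a_i)\le C(n+\log t_0).$$
Also $E_x\Lambda_{t_0}^+\le E_xe^{\Lambda_{t_0}}=1$. Markov's inequality supplies the fourth event,
$$\Lambda_{t_0}\ge-C_2(n+\delta\log T),\tag{EC.10}$$
where $C_2$ does not depend on $\eta$ or $\delta$.

**Step 3: Stability under the tilt.** Put $F=A_s-Q_s$, which is stable. At a $\delta$-regular time $t\ge t_0$, Lemma EC.3 gives
$$z_{t+1}=(\mathrm{Id}+F/t)z_t+\xi_{t+1}+O(t^{-1-\delta/4}).$$
Here $\xi_{t+1}=z_{t+1}-\tilde E[z_{t+1}\mid\mathcal F_t]$, and $|\xi_{t+1}|\le C/\sqrt t$ at all times.

The products $\Pi(t,i)=\prod_{j=i}^{t-1}(\mathrm{Id}+F/j)$ have norm at most $C(i/t)^c$ for $t\ge i\ge t_0$. Set
$$Y_t=\sum_{i=t_0+1}^t\Pi(t,i)\xi_i.$$
For $t\le2^{k+1}$, the process $\Pi(2^{k+1},t)Y_t$ is a martingale whose squared increment bounds sum to at most $C$. For $t\ge2^k$, the inverse of $\Pi(2^{k+1},t)$ is bounded. Lemma EC.1(iv) and a union bound over $k$ supply the fifth event: $|Y_t|\le\omega_t$ on $[t_0,T]$.

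We show by induction that all times in $[t_0,T]$ are $\delta$-regular. Suppose that those before $t$ are. The recursion gives $|z_i|\le C\omega_i$ for $t_0\le i\le t$. By Lemma EC.3, the tilt at time $i<t$ changes the outcome law by $O(\omega_i/\sqrt i)$. The compensator of $N_t^x$ is therefore $O(\sqrt t\,\omega_t)$. With the first event and Lemma EC.1(ii), this proves (EC.7) and
$$|u_t-x|\le C\omega_t/\sqrt t.$$
The constants do not depend on $t$. For large $T$, time $t$ is thus $\delta$-regular, and the induction is complete.

**Step 4: Keeping the lead, and its cost.** By Step 3 and Lemma EC.3, for $s'\in\{s-e,s,s+e\}$ and $t_0\le t\le T$,
$$\log X_t(s')=s'(\Lambda_t-\Lambda_{t_0})+\psi_x(s')\log(t/t_0)+O(\omega_T^2).$$
The two ratios $X_t(s\pm e)/X_t(s)$ are $\tilde P$-martingales. The last two events are that they stay below $20$. Using the first inequality of (EC.6), they imply
$$\Lambda_t\le\Lambda_{t_0}+O(\omega_T^2),\qquad\Lambda_T-\Lambda_{t_0}\ge-\frac{\psi_x(s)-\psi_x(s-e)}e\log(T/t_0)-O(\omega_T^2).$$
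By (EC.9), $\Lambda_{t_0}\le-c_0\delta\log T$. The first bound and (EC.8) therefore show that $\mathcal T$ holds.

The second bound, (EC.6) and (EC.10) give, for large $T$,
$$\log\frac{dP_\theta}{d\tilde P}=\Lambda_T-\log X_T(s)\ge-\big(\chi(x_0)+3\eta+C_2\delta\big)\log T.$$
The seven events hold together with $\tilde P$-probability at least $1/2$. Hence
$$P_\theta\big(\mathcal T,\ |u_T-x|\le T^{-1/2}\log T\big)\ge\tfrac12T^{-\chi(x_0)-3\eta-C_2\delta}.\tag{EC.11}$$

**Step 5: All locations.** Integrate (EC.11) over $\{x\in B':K(x)\le T^{-1-\delta}\}$. By (2), this set has volume $T^{-(1+\delta)\lambda(x_0)+o(1)}$. A given history is counted for a set of $x$ of volume at most $T^{-d/2+o(1)}$. The union of the events in (EC.11) thus has probability at least
$$T^{d/2-(1+\delta)\lambda(x_0)-\chi(x_0)-3\eta-C_2\delta-o(1)}.$$
On this union, $\hat\theta_T\in U$ for large $T$, and each round from $n+1$ to $T$ loses at least $c_0$. Letting $\eta,\delta\downarrow0$ proves both assertions. ∎

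### Proof of Theorem 3

Simplicity implies (E2), so Theorem 1 applies. If $\mathcal E$ is nonempty, apply Theorem 2 to a minimizer in (3). ∎

## EC.2. Auxiliary Lemmas

**Lemma EC.1.** *The following statements hold for every policy.*

*(i) There is a $\rho>0$ such that $|p_u(a)-p_x(a)|\ge c|u-x|$ whenever $|u-x|\le\rho$ and $a\in\mathcal A$.*

*(ii) For all $u,x\in\Theta$,*
$$\ell_t(u)-\ell_t(x)\le C\|N_t^x\|\,|u-x|-c\sum_{i\le t}|p_u(a_i)-p_x(a_i)|^2.$$
*If $|u-x|\le\rho$, then $\ell_t(u)-\ell_t(x)\le C\|N_t^x\|^2/t$. If also $\ell_t(u)\ge\ell_t(x)$, then $|u-x|\le C\|N_t^x\|/t$.*

*(iii) For each $b>0$ and $T\geq 2$, with $P_x$-probability at least $1-T^{-b}$,*
$$\ell_t(u)-\ell_t(x)\le C_b\log T-c\sum_{i\le t}|p_u(a_i)-p_x(a_i)|^2\qquad(u\in\Theta,\ t\le2T).$$
*For fixed $u$, the inequality holds almost surely for all $t$, with a finite random constant in place of $C_b\log T$.*

*(iv) If a Hilbert-space martingale starts at zero and has increments bounded by constants $b_i$, its norm ever exceeds $v$ with probability at most $2\exp(-v^2/(2\sum_ib_i^2))$. In particular, if its increments are bounded by $C$, its norm is at most $\sqrt t\,\omega_t$ for all $t\ge n$ with a probability that tends to one as $n\to\infty$, uniformly over such martingales.*

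**Lemma EC.2.** *For $0\le s<1$, equation (1) has a unique positive semidefinite solution $Q_s$. It is bounded and smooth in $(s,x)$, it satisfies $Q_0=0$, and $A_s-Q_s$ is stable. The solution of $\dot Q=\mathcal R_s(Q)$ with $Q(0)=0$ increases to $Q_s$.*

**Lemma EC.3.** *At a $\delta$-regular time $t$, write $Q=Q(\log(t_1/t))$. Then $|W_{t+1}-W_t|\le C(1+|z_t|)/\sqrt t$, and*
$$L_t=-\frac{\operatorname{tr}Q}{2t}+O(t^{-1-\delta/4}),$$
$$E_x\big[z_{t+1}e^{W_{t+1}-W_t-L_t}\mid\mathcal F_t\big]=z_t+\frac{(A_s-Q)z_t}t+O(t^{-1-\delta/4}).$$

### Proof of Lemma EC.1

(i) By (A2) and compactness, the derivative of $u\mapsto p_u(a)$ is uniformly injective. Apply Taylor's formula, with $\rho$ smaller than the distance between the boxes.

(ii) We have
$$\ell_t(u)-\ell_t(x)=N_t^x(u)-N_t^x(x)-\sum_{i\le t}\mathrm{KL}\big(p_x(a_i)\,\|\,p_u(a_i)\big).$$
Pinsker's inequality gives the first claim. The others follow from (i).

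(iii) The Hellinger affinity satisfies $\sum_y\sqrt{p(y)p'(y)}\le e^{-|p-p'|^2/8}$. Therefore
$$\exp\Big(\tfrac12(\ell_t(u)-\ell_t(x))+\tfrac18\sum_{i\le t}|p_u(a_i)-p_x(a_i)|^2\Big)$$
is a $P_x$-supermartingale, and is almost surely bounded. Apply Ville's inequality on a $1/T$-net of $\Theta$. For $t\le2T$, the exponent is $CT$-Lipschitz in $u$, so the bound extends to all $u$.

(iv) The first claim is Theorem 3.5 of Pinelis (1994). For the second, the failure probability on $[2^k,2^{k+1}]$ is at most $2e^{-c\sqrt k}$, which is summable. ∎

### Proof of Lemma EC.2

We use the following classical result (see Kučera 1973). Let $H$ be positive semidefinite, and suppose that no eigenvector of $A$ whose eigenvalue has nonnegative real part lies in $\ker H$. Then $H+QA+A^\top Q-Q^2=0$ has a unique positive semidefinite solution. It is also the unique symmetric solution for which $A-Q$ is stable, and the solution of the associated differential equation started at zero increases to it.

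Since $E[\sigma\sigma^\top]=\mathrm{Id}$, Bessel's inequality gives $M^\top M\preceq G$. Thus $A_s=-\tfrac12\mathrm{Id}$ on $\ker G$, and the hypothesis holds for $0<s<1$. It also holds for $s=0$, where $Q_0=0$.

Stability of $A_s-Q_s$ makes the linearization of (1) invertible, so smoothness follows from the implicit function theorem. Finally, evaluating (1) at a leading eigenvector of $Q_s$, with eigenvalue $q$, gives $q^2\le C(1+q)$. This proves boundedness. ∎

### Proof of Lemma EC.3

Put $\varepsilon=t^{-1/2}$ and $z=z_t$, so that $|z|\le Ct^{\delta/8}$. Expectations are under $P_x$, conditional on $\mathcal F_t$.

We have $\nabla^2\ell_t(x)=-tI(x)+O(\|N_t^x\|+J_t)$, and the third derivatives of $\ell_t$ are $O(t)$. Expanding $\nabla\ell_t(u)=0$ around $x$ gives
$$u-x=\varepsilon I(x)^{-1/2}z+O(t^{-1+\delta/4}).$$
Since $K(x)\le t^{-1-\delta}$ and $\delta\le1/2$, the increment $f=\Lambda_{t+1}-\Lambda_t$ satisfies
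$$f=\varepsilon\,g(y_{t+1})^\top z+O(t^{-(1+\delta)/2}).$$
The law of $y_{t+1}$ differs from $p_x(a(x))$ by $O(t^{-1/2+\delta/8})$. The identity $Ee^f=1$ therefore yields
$$Ef=-\tfrac12\varepsilon^2z^\top Gz+O(t^{-1-\delta/4}).$$

Let $\zeta=I(x)^{-1/2}\nabla_v\log p_v(y_{t+1}\mid a_{t+1})|_{v=x}$. Then $E\zeta=0$ and $\zeta=\sigma(y_{t+1})+O(t^{-1/2+\delta/8})$, and
$$z_{t+1}=z+\varepsilon\zeta-\tfrac12\varepsilon^2z+O(\varepsilon^3).\tag{EC.12}$$
The matrix in (EC.2) changes by $-\varepsilon^2\dot Q+O(\varepsilon^4)$. Hence $w=W_{t+1}-W_t$ satisfies
$$w=sf-\varepsilon z^\top Q\zeta+\tfrac12\varepsilon^2\big(z^\top(Q+\dot Q)z-\zeta^\top Q\zeta\big)+O(t^{-3/2+\delta/8}).$$
In particular,
$$w=\varepsilon z^\top(sg-Q\sigma)(y_{t+1})+O(t^{-(1+\delta)/2}),$$
which gives the bound on $|w|$. Up to errors of order $t^{-1-\delta/4}$,
$$Ew=\tfrac12\varepsilon^2\big(z^\top(-sG+Q+\dot Q)z-\operatorname{tr}Q\big),$$
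$$Ew^2=\varepsilon^2z^\top\big(s^2G-sQM-sM^\top Q+Q^2\big)z,$$
and $L_t=Ew+\tfrac12Ew^2$. The terms that are quadratic in $z$ add up to $\tfrac12\varepsilon^2z^\top(\dot Q-\mathcal R_s(Q))z=0$. This proves the formula for $L_t$.

Finally,
$$E[\zeta e^{w-L_t}]=\varepsilon(sM-Q)z+O(t^{-(1+\delta)/2}).$$
Substituting this in (EC.12) proves the last assertion. ∎
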